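\documentclass[a4paper,12pt]{article}
\usepackage{mathrsfs,amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\En}{\mathscr{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}

\title{The energy of random graphs by a sum over paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy of a graph is the sum of the moduli of its adjacency
eigenvalues. Du, Li and Li deduced from Wigner's semi-circle law that
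the random graph $G_n(p)$ has energy
$\big(\frac{8}{3\pi}\sqrt{p(1-p)}+o(1)\big)n^{3/2}$. We give a short
direct proof, which assumes no limit theorem for random matrices and
bounds the mean error by $4n^{5/4}$ for all $n$ and $p$. It uses an
approximate inverse known from the theory of spin glasses, namely a
sum over paths, whose diagonal entries all equal~$1$. The same
estimate proves the semi-circle law of Du, Li and Li for multipartite
matrices with bounded entries and with asymptotically equal or
uniformly small parts. For fixed $p$, it also proves their energy
formulas for random multipartite and bipartite graphs.
\end{abstract}

\section{Introduction}

Let $G$ be a simple graph on the vertex set $[n]=\{1,\ldots,n\}$, and
let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of its adjacency
matrix. The number
$$\En(G)=|\lambda_1|+\cdots+|\lambda_n|$$
is the {\em energy} of $G$. It comes from H\"uckel's theory of
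conjugated molecules, and its study for arbitrary graphs was begun by
Gutman \cite{Gut}. Nikiforov \cite{Nik} found its asymptotic value for
a uniformly random graph. Du, Li and Li \cite{DLL} extended his
formula to every edge probability, and went on to treat random
multipartite graphs. Their proofs start from three limit theorems,
those of Wigner \cite{Wig}, of Anderson and Zeitouni \cite{AZ}, and of
Mar\v{c}enko and Pastur \cite{MP}, and then pass from weak convergence
to the unbounded test function $|x|$.

Most of the work on that route lies in the limit theorems, for which
there are two usual methods (see \cite{Bai,FK}). In the moment method
one classifies closed walks, counts those which span trees, bounds a
variance, and approximates by polynomials; Sodin \cite{Sod} gave a
version based on non-backtracking walks. In the resolvent method one
derives an approximate nonlinear equation, from Schur complements or
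integration by parts together with a bound on fluctuations, and then
shows that the equation is stable.

We replace these steps by one linear computation. For the centered and
scaled adjacency matrix $\W$, we write down an approximate inverse of
$t\I+\ii\W$ as a sum over paths. The error is a sum of orthogonal
terms, so its mean square is bounded by geometric series. The trace of
the approximate inverse is known exactly, because the only path from a
vertex to itself is the trivial one. Integration over $t$ then gives
the energy, and the constant appears as
$\frac{2}{\pi}\int_0^1(1+x^2)\,dx=\frac{8}{3\pi}$.

The sum over paths is not new. The closest earlier work is that of
Brennecke, Schertzer, Xu and Yau \cite{BSXY} on the
Sherrington--Kirkpatrick model. They use this sum to approximate
$(1+\beta^2-\beta\mathbf{G})^{-1}$, where $\mathbf{G}$ is a Gaussian
Wigner matrix and $0<\beta<1$, and their estimate (1.11) is the
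Gaussian counterpart of our Lemma~\ref{paths}. For real $\beta$ the
inverse is controlled through prior knowledge of the spectrum. Our
observation is that for imaginary $\beta$ no such knowledge is needed,
so that the estimate can be used to find the spectrum and the energy.
We prove it from the beginning, for bounded entries whose variances
need not be equal.

Section 2 contains the whole proof for the Erd\H{o}s--R\'enyi model.
In Section~3 the same lemma is applied to random multipartite matrices
and graphs.

\section{The energy of $G_n(p)$}

In the random graph $G_n(p)$, each pair of vertices is joined with
probability $p$, independently of the other pairs. Put
$\sigma=\sqrt{p(1-p)}$. The aim of this section is the following form
of the theorem of Du, Li and Li.

\begin{thm}\label{main}
For all $n\ge1$ and $0\le p\le1$,
\begin{equation}\label{mean}
\E\Big|\En(G_n(p))-\frac{8}{3\pi}\,\sigma n^{3/2}\Big|\le4n^{5/4}.
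\end{equation}
For every sequence $p=p(n)$, almost surely
$$\En(G_n(p))=\Big(\frac{8}{3\pi}\sqrt{p(1-p)}+o(1)\Big)n^{3/2}.$$
\end{thm}

We write $\I$ for the identity matrix and $\J$ for the all-ones
matrix. For a complex matrix $\M$ of order $n$, let $\|\M\|$ be its
operator norm, and set
$$\tau(\M)=\frac1n\tr\M,\qquad
\|\M\|_2^2=\frac1n\sum_{a,b}|\M_{ab}|^2.$$
By the Cauchy--Schwarz inequality, $|\tau(\M'\M)|\le\|\M'\|\,\|\M\|_2$.
If $\M$ is real and symmetric, $\En(\M)$ is the sum of the moduli of
its eigenvalues. We need two classical facts about it: an inequality
of Fan \cite{Fan} and a form of Coulson's formula \cite{Cou}.

\begin{lem}\label{basic}
The function $\En$ is a norm on the real symmetric matrices of order
$n$. If $\W$ is such a matrix, with eigenvalues $\lambda_j$, and
$t>0$, then $\B_t=(t\I+\ii\W)^{-1}$ exists and $\|\B_t\|\le1/t$.
Moreover,
\begin{equation}\label{coulson}
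\frac{\En(\W)}n=\frac2\pi\int_0^\infty f(t)\,dt,\qquad
f(t):=1-t\,\mathrm{Re}\,\tau(\B_t)
=\frac1n\sum_j\frac{\lambda_j^2}{\lambda_j^2+t^2}.
\end{equation}
\end{lem}

\begin{proof}[\bf Proof]
In an orthonormal eigenbasis one sees that $\En(\W)$ is the maximum of
$\tr(\W\mathbf{U})$ over orthogonal matrices $\mathbf{U}$. This gives
the triangle inequality. In the same basis $\B_t$ is diagonal, with
entries $1/(t+\ii\lambda_j)$. Finally,
$\int_0^\infty\lambda^2(\lambda^2+t^2)^{-1}dt=\pi|\lambda|/2$.
\end{proof}

Now let $\Z=(z_{ab})$ be a complex matrix with $z_{ab}=z_{ba}$ and
$z_{aa}=0$. Paths and cycles are taken in the complete graph on $[n]$.
They have no repeated vertices, a cycle has at least three edges, and
a single vertex is a path of length~$0$. For a path or cycle $H$, let
$z_H$ be the product of the $z_{ab}$ over its edges. The {\em path
matrix} $\Q$ of $\Z$ is defined by
$$\Q_{ab}=\sum_{P:\,a\to b}z_P,$$
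where $P$ runs over the paths from $a$ to $b$. Note that $\Q_{aa}=1$
for every $a$.

\begin{lem}\label{paths}
Suppose that the $z_{ab}$ with $a<b$ are independent random variables
of mean $0$, that $|z_{ab}|\le\delta$, and that
$\sum_c\E|z_{ac}|^2\le r<1$ for every $a$. Let $\R$ be the diagonal
matrix with $\R_{aa}=\sum_c\E z_{ac}^2$, and put
$\N=(\I+\R-\Z)\Q-\I$. Then
$$\E\|\N\|_2^2\le\frac{3r\delta^2}{(1-r)^2}
\qquad\mbox{and}\qquad\E\|\Q\|_2^2\le\frac1{1-r}.$$
\end{lem}

\begin{proof}[\bf Proof]
The entry $(\Z\Q)_{ab}$ is a sum over walks which take one step from
$a$ and then follow a path to $b$. The walks which do not return to
$a$ are the paths of positive length, and they contribute
$(\Q-\I)_{ab}$. Every other walk returns to $a$ exactly once, and then
follows a path $P$ from $a$ to $b$. Before that, it either goes to a
vertex $c\notin P$ and straight back, or goes round a cycle $C$ which
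meets $P$ exactly in $a$, in one of two directions. Therefore
\begin{equation}\label{identity}
\N_{ab}=\sum_{P:\,a\to b}z_P\Big(\sum_{c\in P}\E z_{ac}^2
-\sum_{c\notin P}\big(z_{ac}^2-\E z_{ac}^2\big)-2\sum_Cz_C\Big).
\end{equation}

Expand the right side, keeping the first inner sum as a single
constant. The terms correspond to the graphs $P$, $P+ac$ and $P\cup C$.
Each term is a constant times a product, over the edges $e$ of its
graph, of a function of $z_e$ with mean $0$. Distinct terms have
distinct edge sets, since $P$ is the only path from $a$ to $b$ in each
of these graphs. For any two terms, then, some edge occurs in just one
of them, and averaging over that edge shows that they are orthogonal.
With $s_H=\E|z_H|^2$, we obtain
$$\E|\N_{ab}|^2\le\sum_{P:\,a\to b}s_P
\Big(\Big(\sum_{c\in P}\E|z_{ac}|^2\Big)^2
+\sum_c\E|z_{ac}|^4+4\sum_Cs_C\Big).$$

The sum of $s_P$ over all paths of length $k$ starting at $a$ is at
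most $r^k$, as one sees by summing over the last vertex repeatedly.
If $P$ has length $k$, the first two terms in the bracket are at most
$k\delta^2r$ and $\delta^2r$. A directed cycle through $a$ is a path
of length at least $2$ from $a$ followed by one closing edge, so
$2\sum_Cs_C\le\delta^2r^2/(1-r)$. Thus, for every $a$,
$$\sum_b\E|\N_{ab}|^2\le\delta^2\sum_{k\ge0}r^k
\Big((k+1)r+\frac{2r^2}{1-r}\Big)=\frac{(r+2r^2)\delta^2}{(1-r)^2},$$
which gives the first bound. The same orthogonality gives
$\sum_b\E|\Q_{ab}|^2\le\sum_{k\ge0}r^k$, and hence the second.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Let $\A$ be the adjacency matrix of $G_n(p)$. Since
$\E\A=p(\J-\I)$ and $\En(\J)=\En(\I)=n$, the triangle inequality gives
\begin{equation}\label{center}
|\En(\A)-\En(\A-\E\A)|\le2n.
\end{equation}
Put $d=\sigma\sqrt{n-1}$. If $d=0$, then $\A=\E\A$ and (\ref{mean}) is
clear. Otherwise let $\W=(\A-\E\A)/d$. Its entries have modulus at
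most $1/d$, and their variances add up to $1$ in each row.

Write $t>0$ as
\begin{equation}\label{xt}
t=\frac1x-x,\qquad 0<x<1,
\end{equation}
and apply Lemma \ref{paths} to $\Z=-\ii x\W$, with $\delta=x/d$ and
$r=x^2$. Here $\R=-x^2\I$, so $\I+\R-\Z=x(t\I+\ii\W)$, and hence
$\B_t\N=x\Q-\B_t$. Since $\tau(\Q)=1$ and $tx=1-x^2$,
$$\E|tx-t\tau(\B_t)|=t\E|\tau(\B_t\N)|\le\E\|\N\|_2
\le\frac{\sqrt3\,x^2}{d(1-x^2)}=\frac{\sqrt3\,x}{d\,t}
\le\frac2{d\,t^2}.$$
The real part of $tx-t\tau(\B_t)$ is $f(t)-x^2$, and both $f(t)$ and
$x^2$ lie in $[0,1]$. So $\E|f(t)-x^2|\le\min\{1,2/(d\,t^2)\}$, and the
integral of this bound over $t>0$ is $2\sqrt{2/d}$. On the other hand,
by (\ref{xt}),
\begin{equation}\label{constant}
\frac2\pi\int_0^\infty x^2\,dt=\frac2\pi\int_0^1(1+x^2)\,dx
=\frac8{3\pi}.
\end{equation}
Now (\ref{coulson}) yields $\E|\En(\W)/n-8/(3\pi)|\le2/\sqrt d$. We
multiply by $nd$ and use (\ref{center}). The left side of (\ref{mean})
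is then at most
$$2n\sqrt d+2n+\frac8{3\pi}\,n(\sigma\sqrt n-d)
\le\sqrt2\,n^{5/4}+2n+\tfrac12\sqrt n\le4n^{5/4}.$$

By Markov's inequality, this already proves the asymptotic formula
with probability tending to $1$. For the almost sure statement we use
the bounded differences inequality \cite{McD}: if $Y$ is a function of
$L$ independent variables which changes by at most $c$ when one
variable is changed, then $\Pr(|Y-\E Y|\ge u)\le2\exp(-2u^2/(Lc^2))$.
By the triangle inequality, changing one edge changes the energy by at
most $2$. So every random graph $G$ on $[n]$ with independent edges
satisfies
\begin{equation}\label{conc}
\Pr\big(|\En(G)-\E\En(G)|\ge n^{5/4}\big)\le2e^{-\sqrt n},
\end{equation}
and the Borel--Cantelli lemma completes the proof.
\end{proof}

\section{The energy of the random multipartite graph}

Let $V_1,\ldots,V_m$ be a partition of $[n]$ with $|V_j|=\nu_jn$, where
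$m\ge2$ and the $\nu_j$ may depend on $n$. The random graph
$G_{n;\nu_1\ldots\nu_m}(p)$ is obtained from $G_n(p)$ by deleting all
edges inside the parts. In this section $p\in(0,1)$ is fixed. If $\A$
is the adjacency matrix, then $p^{-1}\E\A$ is $\J$ minus a direct sum
of all-ones blocks, so (\ref{center}) remains true.

The variances in different rows may now have different sums. We allow
for this by giving each vertex its own number $x_a$ in place of $x$.
Condition (\ref{dyson}) below is an approximate form of the well-known
vector Dyson equation (see \cite{Erd}). No result on the uniqueness or
stability of its solutions will be needed.

\begin{lem}\label{profile}
For each $n$, let $\W=(w_{ab})$ be a real symmetric matrix of order
$n$ whose entries on and above the diagonal are independent, have mean
$0$, and satisfy $|w_{ab}|\le K/\sqrt n$ for a constant $K$. Suppose
that for each $t>0$ there are nonrandom numbers $x_a=x_a(n,t)$, lying
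in a compact subset of $(0,\infty)$ which depends only on $t$, such
that
\begin{equation}\label{dyson}
\max_a\Big|x_a\Big(t+\sum_cx_c\E w_{ac}^2\Big)-1\Big|\to0
\quad\mbox{and}\quad\frac1n\sum_ax_a\to g(t)
\end{equation}
as $n\to\infty$. Then, in mean,
$$\tau(\B_t)\to g(t)\ \mbox{ for each }t>0,\quad\mbox{and}\quad
\frac{\En(\W)}n\to\frac2\pi\int_0^\infty(1-tg(t))\,dt.$$
\end{lem}

\begin{proof}[\bf Proof]
Fix $t$. Let $\D$ be the diagonal matrix with entries $\sqrt{x_a}$,
and let $\Z$ be $-\ii\D\W\D$ with its diagonal replaced by zeros. By
(\ref{dyson}),
$$\sum_c\E|z_{ac}|^2=-\R_{aa}=1-tx_a+o(1)$$
uniformly in $a$. For large $n$, therefore, Lemma \ref{paths} applies
with a fixed $r<1$ and $\delta=O(n^{-1/2})$. Also, $\D(t\I+\ii\W)\D$
differs from $\I+\R-\Z$ by a diagonal matrix whose entries are bounded
by a nonrandom $o(1)$. The two bounds of Lemma~\ref{paths} thus show
that $\N'=\D(t\I+\ii\W)\D\Q-\I$ satisfies $\E\|\N'\|_2\to0$. Now
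$$\D^2\Q-\D\B_t\D^{-1}=(\D\B_t\D^{-1})\N',$$
and $\|\D\B_t\D^{-1}\|$ is bounded independently of $n$. Applying
$\tau$ and using $\Q_{aa}=1$, we get
$\E|\frac1n\sum_ax_a-\tau(\B_t)|\to0$. This is the first assertion.
The second follows from (\ref{coulson}) by dominated convergence,
since $\tau(\W^2)\le K^2$ implies $0\le f(t)\le\min\{1,K^2/t^2\}$.
\end{proof}

\subsection{Equal parts and small parts}

Following \cite{DLL}, we consider two kinds of partition:
\begin{itemize}
\item[(i)] $m$ is fixed and $\nu_j\to1/m$ for every $j$;
\item[(ii)] $\max_j\nu_j\to0$.
\end{itemize}
In \cite{DLL}, case (i) is expressed by asking that $\max_j\nu_j$ have
a positive limit and that the parts be asymptotically equal.

A {\em random multipartite matrix} is a real symmetric matrix $\X$
whose entries on and above the diagonal are independent, where
$\X_{ab}$ has distribution $F_1$ if $a$ and $b$ lie in the same part,
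and distribution $F_2$ otherwise. Here $F_1$ and $F_2$ are fixed, have
bounded support, and have variances $\sigma_1^2$ and $\sigma_2^2$. Set
$$\Delta^2=\frac{\sigma_1^2+(m-1)\sigma_2^2}{m}\ \mbox{ in case (i)},
\qquad\Delta^2=\sigma_2^2\ \mbox{ in case (ii)}.$$
The first assertion below is Theorem 3.1 of \cite{DLL}.

\begin{thm}\label{semi}
Assume {\rm(i)} or {\rm(ii)}, and let $\Delta>0$. The empirical
distribution of the eigenvalues of $n^{-1/2}(\X-\E\X)$ converges
weakly, in probability, to the distribution with density
$(2\pi\Delta^2)^{-1}\sqrt{4\Delta^2-u^2}$ on $[-2\Delta,2\Delta]$.
Moreover, $n^{-3/2}\En(\X-\E\X)\to8\Delta/(3\pi)$ in mean.
\end{thm}

To recognize the limit we need one integral. Let $\Phi$ be the
distribution with density $\frac1{2\pi}\sqrt{4-u^2}$ on $[-2,2]$. Then
\begin{equation}\label{cheb}
\int\frac{d\Phi(u)}{1-\mu u+\mu^2}=1\qquad(\mu\in\mathbb{C},\ |\mu|<1).
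\end{equation}
Indeed, for $u=2\cos\theta$ we have
$d\Phi=\frac2\pi\sin^2\theta\,d\theta$ on $[0,\pi]$ and
$\sin\theta/(1-\mu u+\mu^2)=\sum_{k\ge0}\mu^k\sin(k+1)\theta$, so only
the term $k=0$ contributes.

\begin{proof}[\bf Proof of Theorem \ref{semi}]
Let $\W=(\X-\E\X)/(\Delta\sqrt n)$. For $a\in V_j$,
$$\sum_c\E w_{ac}^2
=\frac{\nu_j\sigma_1^2+(1-\nu_j)\sigma_2^2}{\Delta^2}\to1,$$
uniformly in $a$. So Lemma \ref{profile} applies with every $x_a$, and
hence $g(t)$, equal to the number $x$ in (\ref{xt}). The assertion
about the energy follows from (\ref{constant}).

Let $\Phi_n$ be the empirical distribution of the eigenvalues of $\W$.
By Lemma \ref{profile}, and by (\ref{cheb}) with $\mu=-\ii x$,
$$\int\frac{d\Phi_n(u)}{t+\ii u}\to x=\int\frac{d\Phi(u)}{t+\ii u}$$
in mean for every $t>0$. Any subsequence has a further subsequence
along which, almost surely, this holds for all rational $t>0$. The
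$\Phi_n$ have uniformly bounded second moments, so they are tight.
Along the further subsequence, every weak limit point has the same
Stieltjes transform as $\Phi$, by analytic continuation, and so equals
$\Phi$. Hence $\Phi_n\to\Phi$ in probability, and it remains to
rescale by $\Delta$.
\end{proof}

For an adjacency matrix we have $\sigma_1=0$ and $\sigma_2=\sigma$.
Together with (\ref{center}) and (\ref{conc}), the theorem gives the
two multipartite formulas of \cite{DLL}.

\begin{cor}
For fixed $p\in(0,1)$, the quantity
$n^{-3/2}\En(G_{n;\nu_1\ldots\nu_m}(p))$ converges almost surely to
$\frac8{3\pi}\sqrt{\frac{m-1}m\,p(1-p)}$ in case {\rm(i)}, and to
$\frac8{3\pi}\sqrt{p(1-p)}$ in case {\rm(ii)}.
\end{cor}

\subsection{Unequal parts}

Suppose now that, for some fixed $\ell$,
\begin{equation}\label{unequal}
\nu_j\to\alpha_j>0\quad(1\le j\le\ell),\qquad\max_{j>\ell}\nu_j\to0,
\end{equation}
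where the last condition is void if $m=\ell$. Put
$\alpha_0=1-\alpha_1-\cdots-\alpha_\ell$. In this situation \cite{DLL}
gives upper and lower bounds for the energy, and an exact formula when
there are two parts. Lemma \ref{profile} gives the limit in terms of
the system
\begin{equation}\label{system}
y_0=\frac1{t+g},\qquad
y_j=\frac1{t+g-\alpha_jy_j}\quad(1\le j\le\ell),\qquad
g=\sum_{j=0}^\ell\alpha_jy_j.
\end{equation}

\begin{thm}\label{general}
Assume {\rm(\ref{unequal})}, and fix $p\in(0,1)$. For each $t>0$ the
system {\rm(\ref{system})} has a positive solution, and $g=g(t)$ is
the same for all positive solutions. Almost surely,
$$\frac{\En(G_{n;\nu_1\ldots\nu_m}(p))}{n^{3/2}}\to
\frac{2\sigma}\pi\int_0^\infty(1-tg(t))\,dt.$$
If $m=\ell=2$ and $\beta=\sqrt{\alpha_1\alpha_2}$, the limit equals
$2\sigma\beta^2\int(1+\beta u)^{-1/2}\,d\Phi(u)$.
\end{thm}

\begin{proof}[\bf Proof]
After substituting for $g$, the right sides of the equations for
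$y_0,\ldots,y_\ell$ define a continuous map from $[0,1/t]^{\ell+1}$
into $(0,1/t]^{\ell+1}$. Brouwer's theorem gives a positive solution.
Take any positive solution, and put $x_a=y_j$ if $a\in V_j$ with
$j\le\ell$, and $x_a=y_0$ otherwise. For $\W=(\A-\E\A)/(\sigma\sqrt n)$
and $a\in V_j$ we have
$$\sum_cx_c\E w_{ac}^2=\frac1n\sum_cx_c-\nu_jx_a,$$
so (\ref{dyson}) holds. By Lemma \ref{profile}, $g(t)$ is the limit of
$\tau(\B_t)$, and so does not depend on the solution. The formula for
the energy follows from the same lemma, (\ref{center}) and
(\ref{conc}).

Now let $m=\ell=2$ and $h=y_1y_2$. The system says that
$ty_1=1-\alpha_2h$ and $ty_2=1-\alpha_1h$. Both numbers are positive,
so $\beta h<1$. Their weighted sum and their product give
$$1-tg=2\beta^2h,\qquad(1+t^2)h=1+\beta^2h^2.$$
Hence (\ref{cheb}) with $\mu=-\beta h$ reads
$h=\int(1+\beta u+t^2)^{-1}d\Phi(u)$. Integrating over $t$, we obtain
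$\frac2\pi\int_0^\infty h\,dt=\int(1+\beta u)^{-1/2}d\Phi(u)$, as
required.
\end{proof}

\noindent{\bf Remark 3.1.} In \cite{DLL} the bipartite limit is
written as $2\alpha_2\sqrt{\alpha_1}\,\Lambda$, where
$$\Lambda=\frac1{\pi\sigma^2\rho}\int_{\sqrt{a_-}}^{\sqrt{a_+}}
\sqrt{(a_+-v^2)(v^2-a_-)}\,dv,\qquad
\rho=\frac{\alpha_2}{\alpha_1},\quad a_\pm=\sigma^2(1\pm\sqrt\rho)^2.$$
The substitution $v^2=\sigma^2(1+\beta u)/\alpha_1$ gives
$\Lambda=\sigma\sqrt{\alpha_1}\int(1+\beta u)^{-1/2}d\Phi(u)$, so the
two expressions agree.\vspace{6pt}

\noindent{\bf Remark 3.2.} The bounds of \cite{DLL} for unequal parts
follow from Theorem~\ref{main} by the device used there. Filling each
$V_j$ with an independent copy of $G_{|V_j|}(p)$ produces $G_n(p)$.
Apply (\ref{mean}) to all these graphs, and note that
$\sum_j|V_j|^{5/4}\le n^{5/4}$. Under (\ref{unequal}), the triangle
inequality then gives, with probability tending to $1$,
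$$\Big|\frac{\En(G_{n;\nu_1\ldots\nu_m}(p))}{n^{3/2}}
-\frac{8\sigma}{3\pi}\Big|
\le\frac{8\sigma}{3\pi}\sum_{j=1}^\ell\alpha_j^{3/2}+o(1).$$

\end{document}
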